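# Sharp Limits to Accelerating the Markovian Picard Iteration for Linear-Quadratic Control of Dam and Reservoir Systems

Claude

*Autonomous unpublished manuscript*

**(Short title: Limits of Picard Iteration for Dam and Reservoir FBSDEs)**

**Abstract**

Yoshioka (2021) computed dam operation rules by applying a relaxed Picard iteration to jump-driven forward-backward stochastic differential equations (FBSDEs), and found that it fails at small discount rates $\delta$. We determine how far this iteration can be improved in the unconstrained linear-quadratic case, with continuous time and exact conditional expectations. We allow every method that combines Picard sweeps with scalar coefficients, including relaxation, momentum, Anderson acceleration, and GMRES. The task is to update the optimal rule, to accuracy $\varepsilon$ in $L^2(0,T)$, after a temporary change of the target water volume. For small $\varepsilon$ and sufficiently long horizons $T$, the least number of sweeps is $\log(1/\varepsilon)\exp(\pi^2/\sqrt{8t_0\delta})$ up to constant factors, where $t_0$ is explicit. For $\delta\le c/\log^2T$ and fixed small $\varepsilon$, it is of exact order $T/\log T$. We also find an explicit critical discount rate below which no positive relaxation parameters give convergence uniformly in the horizon.

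## 1. Introduction

### 1.1 Study background

Abrupt releases from a dam harm both the reservoir and the river below it. Yoshioka [1] therefore took the speed of change of the outflow as the control, modelled the inflow by a branching process with immigration, and derived coupled FBSDEs from the maximum principle. These were solved by alternating forward and backward passes, with each new control averaged against the previous one.

Even in the linear-quadratic (LQ) case, the computation stopped converging when the discount rate was lowered. Section 4.3 of [1] suggests that stronger relaxation might help and calls for a scheme that is efficient at small discount rates. Section 4.6 asks for a rigorous stability criterion. These questions matter because seasonal planning requires a small discount rate.

### 1.2 Mathematical background

The iteration of [1] is a relaxed form of the Markovian iteration of Bender and Zhang [2]. They proved geometric convergence for short horizons, weak coupling, or strong monotonicity, which includes strong discounting. Huang and Oosterlee [3] treated coupling through the martingale integrand, again under contraction conditions. Kerimkulov et al. [4] proved that strong enough damping works on any fixed horizon when the iterates are control processes rather than feedback rules. Laurière and Shi [5] numerically studied the spectral radius of damped Picard iteration for mean field games.

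Fewer lower bounds are available. Hutzenthaler et al. [6] obtained factorial-type lower bounds for plain Picard iteration of backward equations. Lower bounds under a span condition like ours are known for discounted value iteration [7, 8], and they are polynomial in the effective horizon. We know of no earlier bound of this kind for the Markovian iteration.

Several of our tools are classical. The Laplace transform analysis of Picard iteration on long intervals comes from Miekkala and Nevanlinna [9], and its polynomial acceleration was studied by Nevanlinna [10] and Lubich [11]. The use of Green functions and Faber polynomials to describe optimal polynomial iterations is also well established [12, 13].

### 1.3 Objectives and contributions

We study the unconstrained LQ model of [1] without discretization or regression errors. **Propositions 1-3** concern re-optimization after a temporary change of the target, starting from the old optimal rule.

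- **Proposition 1** gives the best error attainable by any scalar combination of $m\le c\delta T$ sweeps, up to constants independent of $m$, $\delta$, and $T$. The number of sweeps per digit grows faster than every power of $1/\delta$. This holds for every nonzero change of the target.
- **Proposition 2** shows that, for $\delta\le c/\log^2T$, order $T/\log T$ sweeps are necessary and sufficient for a fixed small error.
- **Proposition 3** gives the stability criterion for relaxation and the critical discount rate $\delta_c$.
- **Proposition 4** treats the zero initial guess on an infinite horizon. For $\delta<\delta_c$, every positive relaxation schedule fails for almost every sinusoidal target in a band of frequencies.

### 1.4 Structure of this paper

**Section 2** describes the model and the class of iterations. **Section 3** states the results, **Section 4** evaluates them for the weights used in [1], and **Section 5** concludes. **Appendix A** reduces the problem to one about polynomials. **Appendix B** solves that problem on the half-line. **Appendix C** proves the propositions.

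## 2. System dynamics and iteration

### 2.1 Target dynamics and objective functional

The inflow $Q$, outflow $q$, and water volume $V$ satisfy

$$\mathrm dQ_t=(\rho\underline Q-\rho_cQ_t)\,\mathrm dt+\mathrm dM_t,\qquad \mathrm dq_t=a_t\,\mathrm dt,\qquad \mathrm dV_t=(Q_t-q_t)\,\mathrm dt. \tag{1}$$

Here $\rho,\rho_c,\underline Q>0$, and $M$ is the square-integrable martingale of compensated tempered stable jumps in [1]. The control $a$ minimizes

$$\mathbb E\left[\frac12\int_t^Te^{-\delta(s-t)}\left\{w_1(Q_s-q_s)^2+w_2(V_s-\hat V_s)^2+w_3a_s^2\right\}\mathrm ds\,\middle|\,\mathcal F_t\right], \tag{2}$$

where $w_1,w_2,w_3>0$, $\delta\ge0$, and the target $\hat V$ is deterministic and bounded. Set $\beta=w_2/w_3$.

### 2.2 FBSDEs and the Picard sweep

The optimal control is $p^{(q)}/w_3$, where

$$\begin{aligned}\mathrm dp^{(q)}_t&=\{w_1(q_t-Q_t)+\delta p^{(q)}_t+p^{(V)}_t\}\,\mathrm dt+\mathrm d(\text{martingale}),\\ \mathrm dp^{(V)}_t&=\{w_2(V_t-\hat V_t)+\delta p^{(V)}_t\}\,\mathrm dt+\mathrm d(\text{martingale}),\end{aligned} \tag{3}$$

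with zero terminal values. A *sweep* $\mathcal S$ takes a feedback rule $a(t,Q,q,V)$, solves (1) under that rule, solves (3), and returns $p^{(q)}/w_3$ as a new feedback rule.

Consider an affine rule $a=a_QQ+a_qq+a_VV+a_0$ with time-dependent coefficients. We call $a_Q,a_q,a_V$ its *gains* and $a_0$ its *offset*. By Itô's formula,

$$p^{(q)}=EQ+Fq+GV+I,\qquad p^{(V)}=JQ+Kq+LV+O,$$

where the coefficients vanish at $T$ and solve

$$\begin{aligned}
E'-\rho_cE+Fa_Q+G&=-w_1+\delta E+J, & J'-\rho_cJ+Ka_Q+L&=\delta J,\\
F'+Fa_q-G&=w_1+\delta F+K, & K'+Ka_q-L&=\delta K,\\
G'+Fa_V&=\delta G+L, & L'+Ka_V&=w_2+\delta L,\\
I'+\rho\underline QE+Fa_0&=\delta I+O, & O'+\rho\underline QJ+Ka_0&=-w_2\hat V+\delta O.
\end{aligned} \tag{4}$$

The optimal rule $a^*$ is the fixed point of $\mathcal S$. At this fixed point $K=G$, and (4) reduces to the Riccati equations of [1, Proposition 2]. The optimal gains do not depend on the target.

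### 2.3 Relaxation and span methods

We read the relaxation (55) of [1] as an update of feedback rules:

$$a^{j+1}=a^j+\theta_j(\mathcal Sa^j-a^j),\qquad\theta_j>0. \tag{5}$$

The choice in [1] is $\theta_j=1/2$. More generally, a *span method* is any sequence satisfying

$$a^j\in a^0+\operatorname{span}\{\mathcal Sa^i-a^i:0\le i<j\}. \tag{6}$$

The scalar coefficients may have any size and sign. They may be chosen adaptively, even with knowledge of $a^*$. This class contains (5), line searches, momentum, Chebyshev and Anderson acceleration, and GMRES.

### 2.4 Re-optimization problem

Fix a bounded measurable function $\varphi$ that is supported in $[0,b]$ and is not almost everywhere zero. Suppose that the target is temporarily revised in the middle of the operation period:

$$\hat V_t=\hat V^{\rm old}_t+\varphi(T/2-t).$$

The iteration starts from the rule $a^0$ that is optimal for $\hat V^{\rm old}$. All iterates then have the optimal gains, so $a^m-a^*$ is a function of time alone. Define

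$$\varepsilon_m=\inf_{\text{span methods}}\|a^m-a^*\|_{L^2(0,T)}. \tag{7}$$

Completing the square shows that the excess cost from time $t$ is $\frac{w_3}{2}\int_t^Te^{-\delta(s-t)}(a^m-a^*)^2\mathrm ds$. For $\delta=0$, the least excess cost from time $0$ is therefore $w_3\varepsilon_m^2/2$. For $\delta>0$, the norm in (7) is undiscounted and measures accuracy over the whole period.

## 3. Mathematical analysis

Fix $\bar\delta>0$ and assume $0\le\delta\le\bar\delta$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $w_1,w_2,w_3,\varphi,\bar\delta$. Their values may change between occurrences.

### 3.1 Stationary gains

Let $k_1,k_2>0$ solve

$$k_1(k_1+\delta)=\frac{w_1}{w_3}+2k_2,\qquad k_2^2+\delta k_2(k_1+\delta)=\beta. \tag{8}$$

The first equation makes $k_1$ an increasing function of $k_2$, so the second has exactly one positive solution. It depends smoothly on $\delta\ge0$. The infinite-horizon optimal gains are $a_q=-k_1$ and $a_V=k_2$. Set

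$$\chi(s)=s^2+k_1s+k_2,\qquad r(s)=\frac{\chi(s)}{s^2},\qquad \xi_*=\sqrt{1-4k_2/k_1^2}.$$

The number $\xi_*$ either lies in $[0,1)$ or is purely imaginary. For $d>0$, put

$$\eta=\operatorname{arcosh}\Big(1+\frac{dk_1}{k_2}\Big),\qquad X+\mathrm iY=\frac\pi\eta\operatorname{artanh}\Big(\xi_*\tanh\frac\eta2\Big),$$

$$\gamma_d=2\sum_{n\in2\mathbb Z+1}\operatorname{artanh}\frac{\cos X}{\cosh\big(Y-n\pi^2/(2\eta)\big)}. \tag{9}$$

We write $\gamma(\delta)$ for the value at $d=\delta$, and set $\gamma(0)=0$.

### 3.2 Dependence on the discount rate

***Proposition 1*** *For $0<\delta\le\bar\delta$, $T\ge C$, and $0\le m\le c\delta T$,*

$$c\,e^{-m\gamma(\delta)}\le\varepsilon_m\le C\,e^{-m\gamma(\delta)}. \tag{10}$$

*As $\delta\to0$,*

$$\gamma(\delta)\sim8\cos\Big(\frac{\pi\xi_0}{2}\Big)\exp\Big(-\frac{\pi^2}{\sqrt{8t_0\delta}}\Big), \tag{11}$$

*where*

$$t_0=\sqrt{\frac{w_1+2\sqrt{w_2w_3}}{w_2}},\qquad \xi_0^2=\frac{w_1-2\sqrt{w_2w_3}}{w_1+2\sqrt{w_2w_3}}.$$

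Consequently, if $\varepsilon$ is small and $T\ge C\log(1/\varepsilon)/(\delta\gamma(\delta))$, the least number of sweeps that reaches error $\varepsilon$ lies between two constant multiples of $\log(1/\varepsilon)\exp(\pi^2/\sqrt{8t_0\delta})$.

***Remark 1*** The error $\varepsilon_m$ is homogeneous in $\varphi$. The same relative error therefore occurs for initial guesses arbitrarily close to $a^*$, and no local convergence theorem for span methods can give a better rate uniformly in $T$.

### 3.3 Dependence on the horizon

***Proposition 2*** *Let $T\ge C$.*

*(i) For $0\le\delta\le\bar\delta$ and $m\ge CT/\log T$, we have $\varepsilon_m\le\exp(-T^{1/3})$.*

*(ii) For $0\le\delta\le c/\log^2T$ and $m\le cT/\log T$, we have $\varepsilon_m\ge c$.*

*(iii) For $0\le\delta\le\bar\delta$ and $m\le c\min\{T/\log^2T,\ 1/\gamma(\delta)\}$, we have $\varepsilon_m\ge c$.*

### 3.4 A criterion for relaxation

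Let $\kappa=w_1/\sqrt{w_2w_3}$, and let $u_c$ be the unique root in $(0,1/\sqrt8)$ of

$$\big(u^{-1}-\sqrt8\big)^2=1+\sqrt8\,u+\kappa(\sqrt2-u). \tag{12}$$

Set

$$\delta_c=\frac{\beta^{1/4}u_c}{(\sqrt2-u_c)^{1/2}},\qquad\theta_*(\delta)=2\inf_{\omega\in\mathbb R}\operatorname{Re}\frac1{r(\delta+\mathrm i\omega)}.$$

***Proposition 3*** *Let $\delta>0$. Then $\theta_*>0$ if $\delta>\delta_c$, and $\theta_*<0$ if $\delta<\delta_c$. Apply (5) to the problem of Section 2.4 with $T\ge C$. Here the constants also depend on $\delta$ and, in (i)-(ii), on $\theta$.*

*(i) If $\theta_j\equiv\theta\in(0,\theta_*)$, then $\|a^m-a^*\|_{L^2(0,T)}\le Ce^{-cm}$ for all $m$.*

*(ii) If $\theta_j\equiv\theta>\max\{\theta_*,0\}$, then $\|a^m-a^*\|_{L^2(0,T)}\ge ce^{cm}$ for $m\le cT$.*

*(iii) If $\delta<\delta_c$, every positive sequence $(\theta_j)$ gives $\|a^m-a^*\|_{L^2(0,T)}\ge c\prod_{j<m}(1+c\theta_j)$ for $m\le cT$.*

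On a finite horizon, this growth can be transient. On an infinite horizon, convergence itself fails. For $T=\infty$ we solve (3) by discounted conditional expectations over $[t,\infty)$. For a rule with constant gains and bounded offset, these exist for all initial states exactly when both roots of $s^2-a_qs+a_V$ have real part below $\delta$. Otherwise we say that the iteration breaks down.

***Proposition 4*** *Let $T=\infty$, $0<\delta<\delta_c$, and $a^0=0$. Fix any positive sequence $(\theta_j)$, and let $\hat V_t=V_1+V_2\sin\omega t$ with $V_2\ne0$. For all but countably many $\omega$ in the nonempty interval*

$$B=\{\omega>0:\operatorname{Re}r(\delta+\mathrm i\omega)<0\},$$

*either (5) breaks down or its coefficients fail to converge locally uniformly to those of $a^*$.*

***Remark 2*** The obstruction comes from controlling the speed of change of the outflow. If $q$ itself is the control and $w_3=0$, the calculation in **Appendix A** gives $r(s)=1+k/s$ for some $k>0$. On the half-line, the choice $\theta=2\delta/(2\delta+k)$ then contracts the error by the factor $k/(2\delta+k)$. In that model, $O(1/\delta)$ sweeps per digit suffice.

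## 4. Application to the identified model

The computations of [1] for the Obara Dam use $w_1=1$, $w_2=2.4\times10^{-4}$, and $w_3=2000$, with time in hours. These weights give

$$t_0\approx99.7\ \mathrm h,\qquad\delta_c\approx3.65\times10^{-3}\ \mathrm h^{-1}\approx0.088\ \mathrm{day}^{-1}.$$

Thus relaxation cannot give convergence uniformly in the horizon once the decision timescale $1/\delta$ exceeds about 11.4 days. **Table 1** shows what the best span method can achieve in the long-horizon limit. On shorter horizons, **Proposition 2**(i) caps the number of sweeps.

**Table 1.** Asymptotic number of sweeps needed to reduce the error by a factor $e$, evaluated from (8)-(9).

| $1/\delta$ (day) | 12 | 30 | 100 | 360 |
|---|---|---|---|---|
| $1/\gamma(\delta)$ | 37 | $1.2\times10^3$ | $2.8\times10^6$ | $1.3\times10^{13}$ |

We do not claim to explain the particular runs in [1]. They include sampling and regression errors, and the two values quoted there for $\delta$, in days and in hours, do not agree. Our results show that an obstruction remains after all such errors are removed.

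## 5. Conclusion and Perspectives

For LQ re-optimization with exact sweeps, we found the optimal order of the number of sweeps in two regimes: long horizons at a given discount rate, and very small discount rates at a given horizon. Stronger relaxation restores convergence uniformly in the horizon for $\delta>\delta_c$, and cannot do so for $\delta<\delta_c$. General span methods do restore it, at a cost exponential in $\delta^{-1/2}$.

An efficient scheme for small $\delta$ must therefore leave the class (6). One option is to add $-a_q(p^{(q)}-w_3a)$ and $-a_V(p^{(q)}-w_3a)$ to the respective drifts in (3). This is policy iteration, as in Kleinman [14]. If $a=a^*+e(t)$, the optimal adjoint functions solve the modified equations, because the added terms equal $Fe$ and $Ge$. A single modified sweep therefore solves the problem of **Section 2.4**.

Splitting the horizon, using time-dependent coefficients, and relaxing control processes as in [4] also fall outside (6). We have not treated state constraints, discretization, or the exact crossover between **Propositions 1** and **2**.

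## Appendix A: Reduction to a polynomial problem

Write $-k_1^T(t)$ and $k_2^T(t)$ for the optimal gains $a_q$ and $a_V$ on $[0,T]$.

***Lemma A1*** *We have $|k_j^T(t)-k_j|\le Ce^{-c(T-t)}$ for $j=1,2$.*

*Proof.* At the fixed point of (4), the matrix $\Pi(T-t)=-\begin{pmatrix}F&G\\G&L\end{pmatrix}$ solves the Riccati equation for minimizing $\int(w_1y_1^2+w_2y_2^2+w_3u^2)$ subject to

$$y_1'=-\tfrac\delta2y_1+u,\qquad y_2'=-\tfrac\delta2y_2-y_1.$$

This system is controllable and the cost is positive definite. Hence $\Pi$ exists globally, increases to a limit, and satisfies $c\le\Pi(1)\le\Pi(\infty)\le C$.

Along an optimal path for a horizon $h\ge1$, the remaining cost $y^\top\Pi(h-t)y$ decreases at rate at least $c|y|^2$. It therefore decays exponentially, and $|y(h-1)|^2\le Ce^{-ch}|y(0)|^2$. Switching at time $h-1$ to the infinite-horizon optimal control gives $\Pi(\infty)\le\Pi(h)+Ce^{-ch}$.

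Put $k_1=\Pi_{11}(\infty)/w_3>0$ and $k_2=-\Pi_{12}(\infty)/w_3$. The stationary form of (4) gives $\Pi_{22}(\infty)=w_3k_2(k_1+\delta)$, so $k_2>0$, and then gives (8). □

Set $U=T/2$ and reverse time by $\tau=U-t$. All errors vanish for $t>U$. Write $\|\cdot\|_U$ for the norm of $L^2(0,U)$, and define

$$(Zf)(\tau)=\int_0^\tau e^{-\delta(\tau-\tau')}f(\tau')\,\mathrm d\tau',\qquad R_Tf=f+Z(k_1^Tf)+Z^2(k_2^Tf).$$

Suppose $a=a^*+e$, where $e$ depends only on time and vanishes for $t>U$. By the last line of (4), $O$ changes by $w_3Z(k_2^Te)$, and $I$ changes by $-w_3Z(k_1^Te)-w_3Z^2(k_2^Te)$. Thus

$$\mathcal Sa-a=-R_Te.$$

The same line shows that revising the target changes $\mathcal Sa^0$ by $-\beta Z^2\varphi$. The initial error is therefore $e_0^T=\beta R_T^{-1}Z^2\varphi$.

Let $\mathcal P_m$ be the set of real polynomials $P$ of degree at most $m$ with $P(0)=1$. By induction, every span method has error $P(R_T)e_0^T$ for some $P\in\mathcal P_m$. Every such $P$ is attainable, by running plain Picard iteration and combining the residuals at the last step. Hence

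$$\varepsilon_m=\min_{P\in\mathcal P_m}\|P(R_T)e_0^T\|_U. \tag{13}$$

The stationary counterparts on $(0,\infty)$ are

$$R=1+k_1Z+k_2Z^2,\qquad e_0=\beta R^{-1}Z^2\varphi,\qquad f=P(R)e_0.$$

With hats denoting Laplace transforms,

$$\hat f(s-\delta)=P(r(s))\,\hat e_0(s-\delta),\qquad \hat e_0(s-\delta)=\frac{\beta\hat\varphi(s-\delta)}{\chi(s)}. \tag{14}$$

The roots of $\chi$ stay in a compact subset of the open left half-plane, so $|e_0(\tau)|\le Ce^{-c\tau}$. The function $\hat\varphi$ is entire and not identically zero. Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$.

***Lemma A2*** *If $P\in\mathcal P_m$ and $m+1\le cU$, then*

$$|P|_1\le C^{m+1}\|f\|_U,\qquad \tfrac12\|f\|_U\le\|P(R_T)e_0^T\|_U\le\tfrac32\|f\|_U. \tag{15}$$

*Proof.* Fix a compact interval in $[2,\infty)$ on which $\hat\varphi\ne0$. For $\zeta$ in this interval,

$$c|P(r(\zeta+\delta))|\le|\hat f(\zeta)|\le\|f\|_U+e^{-U}\|e^{-\tau}f\|_{L^2(0,\infty)}\le\|f\|_U+e^{-U}C^{m+1}|P|_1.$$

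The points $r(\zeta+\delta)$ fill a subinterval of $[1,C]$ of length at least $c$. By interpolation at Chebyshev nodes, the maximum of $|P|$ there is at least $C^{-m-1}|P|_1$. For $m+1\le cU$, the last term above can be absorbed. This proves the first inequality.

By **Lemma A1**, $|k_j^T-k_j|\le Ce^{-2\sigma U}$ on $0\le\tau\le U$ for some fixed $\sigma>0$. In the norm $\|e^{-\sigma\tau}\cdot\|_U$, the operators $Z$, $R$, and $R^{-1}$ are bounded by $C$. For $R^{-1}$, this follows from the boundedness of $1/r$ on the right half-plane. Hence both $R_T-R$ and $R_T^{-1}-R^{-1}$ are bounded by $Ce^{-2\sigma U}$. Telescoping the powers and removing the weight gives

$$\|P(R_T)e_0^T-f\|_U\le C^{m+1}e^{-\sigma U}|P|_1\le C^{2m+2}e^{-\sigma U}\|f\|_U\le\tfrac12\|f\|_U.\qquad\square$$

The next lemma limits how much of the error a method can push outside the horizon. Set

$$A=\|f\|_U+\|e_0\|_{L^2(U/4,\infty)}\le\|f\|_U+Ce^{-cU}. \tag{16}$$

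***Lemma A3*** *Let $U\ge4b$ and $P\in\mathcal P_m$. For $\tau\ge b$, we have $f=e_0+e^{-\delta\tau}W$, where $W$ is a polynomial of degree less than $2m$. For all complex $\tau$,*

$$|W(\tau)|\le\frac{4m}{\sqrt U}\,e^{\delta U/2}A\exp\Big(\frac{16m}U\Big|\tau-\frac{3U}8\Big|\Big). \tag{17}$$

*If in addition $d\ge\delta$, $d>0$, and $m\le dU/64$, then*

$$\mathcal I_d(P):=\Big(\frac1{2\pi}\int_{\mathbb R}|P(r(d+\mathrm i\omega))|^2\,|\hat e_0(d-\delta+\mathrm i\omega)|^2\,\mathrm d\omega\Big)^{1/2}\le2A. \tag{18}$$

*Proof.* Since $P(0)=1$ and $Re_0=\beta Z^2\varphi$, the function $f-e_0$ is a linear combination of $Z^j\varphi$ with $2\le j\le2m$. This gives the stated form.

On $[U/4,U/2]$, the $L^2$ norm of $W$ is at most $e^{\delta U/2}A$. Expand $W$ in Legendre polynomials on that interval. By Laplace's integral, the Legendre polynomial of degree $k$ is bounded at any complex $x$ by $(|x|+\sqrt{1+|x|^2})^k\le e^{k|x|}$. The Cauchy-Schwarz inequality and $\sum_{k<2m}(2k+1)=4m^2$ give (17).

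By Plancherel's theorem, $\mathcal I_d(P)=\|e^{-(d-\delta)\tau}f\|_{L^2(0,\infty)}$. Since $16m/U\le d/4$, (17) gives

$$\|e^{-d\tau}W\|_{L^2(U,\infty)}\le\frac{4m}{\sqrt{dU}}\,e^{-dU/4}A\le A.$$

The remaining contributions total at most $A$. □

## Appendix B: The problem on the half-line

Let $d>0$ and $\delta\le d\le\bar\delta+1$. Define

$$\xi(s)=1+\frac{2k_2}{k_1s},\qquad\lambda(\xi)=\frac{k_1^2}{4k_2}(\xi^2-\xi_*^2),\qquad\text{so that}\qquad r(s)=\lambda(\xi(s)). \tag{19}$$

The half-plane $\operatorname{Re}s\ge d$, together with $\infty$, corresponds to the closed disc $D$ with diameter $[1,\,1+2k_2/(dk_1)]$. The roots of $\chi$ correspond to $\pm\xi_*$.

The key fact is that $P(\lambda(\xi))$ is even in $\xi$. If it is small on $D$, it is also small on $-D$. Yet it must equal $1$ at $\pm\xi_*$, which lie in the gap between the two discs. As $d\to0$, this gap becomes a long narrow channel.

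Let $\Omega$ be the complement of $D\cup(-D)$ in the Riemann sphere, and let $g$ be its Green function with pole at $\infty$. See [15] for the standard facts about Green functions and harmonic measure used below.

***Lemma B1*** *We have $2g(\xi_*)=\gamma_d\le C$. As $d\to0$, uniformly in $\delta$,*

$$\gamma_d=\big(8\cos(\pi\xi_*/2)+o(1)\big)\,e^{-\pi^2/(2\eta)}. \tag{20}$$

*Proof.* The diameter of $D$ is $[1,\coth^2(\eta/2)]$. The map $\xi=\coth(\eta/2)\tanh(w/2)$ therefore covers $\Omega$ by the strip $|\operatorname{Re}w|<\eta$. It has period $2\pi\mathrm i$, and the preimages of $\infty$ are $n\pi\mathrm i$ with $n$ odd.

Writing $x+\mathrm iy=\pi w/(2\eta)$, the Green function of the strip with pole at $0$ is

$$\log\Big|\cot\frac{\pi w}{4\eta}\Big|=\operatorname{artanh}\frac{\cos x}{\cosh y}.$$

Summing its translates over the preimages of $\infty$ gives $g$, and hence $2g(\xi_*)=\gamma_d$.

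The domain $\Omega$ grows with $d$, so $\gamma_d\le\gamma_{\bar\delta+1}\le C$. As $d\to0$, we have $\eta\to0$ and $X+\mathrm iY\to\pi\xi_*/2$. The terms $n=\pm1$ dominate (9) and give $(8\cos X\cosh Y+o(1))e^{-\pi^2/(2\eta)}$. This is (20), because $\xi_*$ is real or purely imaginary. □

***Lemma B2*** *Every $P\in\mathcal P_m$ satisfies $\mathcal I_d(P)\ge ce^{-m\gamma_d}$. Some $P\in\mathcal P_m$ satisfies $|P(r(s))|\le9e^{-m\gamma_d}$ for all $\operatorname{Re}s\ge d$.*

*Proof.* The function $\log|P(\lambda(\xi))|-2mg(\xi)$ is even, subharmonic, and bounded above in $\Omega$. Let $\mu$ be the sum of the harmonic measures of $\Omega$ at $\xi_*$ and at $-\xi_*$, both restricted to $\partial D$. By symmetry, $\mu$ is a probability measure. Parametrizing $\partial D$ by $s=d+\mathrm i\omega$, subharmonicity at $\xi_*$ gives

$$\int\log|P(r(d+\mathrm i\omega))|\,\mathrm d\mu\ge-m\gamma_d. \tag{21}$$

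The domain $\Omega$ is contained in the complement of $D$. Each of the two measures is thus dominated by the Poisson measure of the half-plane $\operatorname{Re}s<d$ at a root of $\chi$. Therefore

$$\mathrm d\mu\le\frac{C\,\mathrm d\omega}{1+\omega^2}. \tag{22}$$

The function $\log(\|\varphi\|_{L^1}/|\hat\varphi|)$ is nonnegative and superharmonic in the right half-plane. Fix a real $\zeta_0>\bar\delta+2$ with $\hat\varphi(\zeta_0)\ne0$. The Poisson integral of this function over the line $\operatorname{Re}\zeta=d-\delta$, evaluated at $\zeta_0$, is at most its value at $\zeta_0$. Together with (14), (22), and $|\chi(d+\mathrm i\omega)|\le C(1+\omega^2)$, this gives

$$\int\log|\hat e_0(d-\delta+\mathrm i\omega)|\,\mathrm d\mu\ge-C.$$

By (22), Jensen's inequality, and (21),

$$\mathcal I_d(P)^2\ge c\int|P(r)\hat e_0|^2\,\mathrm d\mu\ge ce^{-2m\gamma_d}.$$

For the upper bound, we use the following classical result [13]. Let a compact set $\mathcal K$ be bounded by a Jordan curve whose tangent angle has total variation $\mathcal V$. Let $\Psi$ map its exterior conformally onto the exterior of the unit disc, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Then the Faber polynomial $\Phi_m$, which is the polynomial part of $\Psi^m$, satisfies $|\Phi_m|\le\mathcal V/\pi$ on $\mathcal K$.

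Take $\mathcal K=\lambda(D)$. The map $\lambda$ is injective on $D$. The tangent angle of $\partial\mathcal K$ is that of $\partial D$ plus $\arg\xi$, so $\mathcal V\le4\pi$. Also $\log|\Psi\circ\lambda|=2g$, so $|\Psi(0)|=e^{\gamma_d}$.

The maximum principle gives $|\Phi_m-\Psi^m|\le5$ outside $\mathcal K$. If $e^{m\gamma_d}\ge9$, the real polynomial $P=\Phi_m/\Phi_m(0)$ therefore satisfies

$$|P|\le\frac4{e^{m\gamma_d}-5}\le9e^{-m\gamma_d}\quad\text{on }\mathcal K.$$

Otherwise take $P=1$. □

## Appendix C: Proofs of the propositions

***Proof of Proposition 1***

For suitable constants, the assumptions allow us to use **Lemmas A2** and **A3** with $d=\delta$. By (16), (18), and **Lemma B2**, every $P\in\mathcal P_m$ satisfies

$$\|f\|_U\ge ce^{-m\gamma(\delta)}-Ce^{-cU}.$$

Since $\gamma(\delta)\le C$, the second term is at most half of the first when $m/U$ is small and $U$ is large. The polynomial of **Lemma B2** gives $\|f\|_U\le\mathcal I_\delta(P)\le Ce^{-m\gamma(\delta)}$. Equations (13) and (15) now yield (10).

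At $\delta=0$, (8) gives $k_1/k_2=t_0$ and $\xi_*^2=\xi_0^2$. For $d=\delta$, it follows that $\eta=\sqrt{2t_0\delta}\,(1+O(\delta))$. Hence

$$\frac{\pi^2}{2\eta}=\frac{\pi^2}{\sqrt{8t_0\delta}}+O(\sqrt\delta),$$

and (20) gives (11). □

***Proof of Proposition 2***

Write $\xi=x+\mathrm iy$. Note that $\varepsilon_m$ is nonincreasing in $m$.

**(i)** Let $1\le m\le U$ and $\varrho=\min_{P\in\mathcal P_m}\|P(R)e_0\|_U$. We may assume $\varrho>0$. Choose a real unit vector $\psi\in L^2(0,U)$ that is orthogonal to $Re_0,\dots,R^me_0$ and satisfies $\int_0^U\psi e_0=\varrho$. Define

$$\mathcal M(\lambda)=\int_0^U\psi\,(R-\lambda)^{-1}Re_0\,\mathrm d\tau.$$

Since $R-1$ is a Volterra operator, $\mathcal M$ is analytic for $\lambda\ne1$. We have $\mathcal M(0)=\varrho$, and the orthogonality gives $\mathcal M(\lambda)=O(\lambda^{-m-1})$ at infinity. For $\sigma\ge0$, Plancherel's theorem with the weight $e^{-\sigma\tau}$ gives

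$$|\mathcal M(\lambda)|\le Ce^{\sigma U}\sup_{\operatorname{Re}s>\sigma}\Big|\frac{r(s)}{r(s)-\lambda}\Big|. \tag{23}$$

Fix $x_1<1$ larger than the supremum of $\operatorname{Re}\xi_*$ over $0\le\delta\le\bar\delta$. If $|x|\le x_1$ and $\operatorname{Re}s>0$, then $|\xi(s)^2-\xi^2|\ge(1-x_1)^2$. Also $\lambda(\xi)\ne1$, because $\lambda(\xi)=1$ only at $\xi=\pm1$. By (19) and (23) with $\sigma=0$,

$$|\mathcal M(\lambda(\xi))|\le C(1+y^2)\qquad(|x|\le x_1). \tag{24}$$

Now take $\sigma=m/(2U)$. On $\operatorname{Re}s>\sigma$, we have $|r|\le C_1/\sigma^2$ for some $C_1\ge1$. By (23), $|\mathcal M|\le Ce^{m/2}$ on the circle $|\lambda|=2C_1/\sigma^2$. The maximum principle for $\lambda^m\mathcal M(\lambda)$ then gives

$$|\mathcal M(\lambda)|\le Ce^{-m/2}\qquad(|\lambda|\ge2eC_1/\sigma^2).$$

This bound applies on the horizontal sides of the rectangle $|x|\le x_1$, $|y|\le\Lambda$, if $\Lambda=C_2U/m$ with $C_2$ large. The harmonic function

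$$H=\cos\frac{\pi x}{2x_1}\cdot\frac{\cosh(\pi y/(2x_1))}{\cosh(\pi\Lambda/(2x_1))}$$

vanishes on the vertical sides and is at most $1$ on the horizontal sides. With (24), we obtain

$$\log|\mathcal M(\lambda(\xi))|+\frac m2H\le\log(C\Lambda^2)$$

on the boundary, and hence inside. Evaluating at $\xi_*$ gives

$$\varrho\le C(U/m)^2\exp\big(-cm\,e^{-C_3U/m}\big).$$

For $m=\lceil2C_3U/\log U\rceil$, this is at most $C\log^2U\exp(-c\sqrt U/\log U)$. **Lemma A2** applies for large $U$ and proves (i).

**(ii)** We may assume $m\ge1$. Let $P\in\mathcal P_m$. We show that $A\ge c$, which suffices by (15) and (16).

The zeros of $\hat\varphi$ are countable. We can therefore fix $\sigma_0>0$ such that the circle with diameter $[0,\sigma_0]$ passes through none of them, except possibly $0$. The map $\xi(s)$ takes this circle to the line $x=x_0$, where $x_0=1+2k_2/(k_1\sigma_0)$. Consider the rectangle

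$$|x|\le x_0,\qquad|y|\le\Lambda=2x_0\log U.$$

On its right side, $|s|$ is comparable to $1/(1+|y|)$, and $\operatorname{Re}s=|s|^2/\sigma_0\ge c/\log^2U$. If the constant in the assumptions is small enough, then on this side

$$|s|\ge32m/U,\qquad\operatorname{Re}s\ge2\delta.$$

By **Lemma A3**,

$$\hat f(s-\delta)=\int_0^{3U/8}e^{-(s-\delta)\tau}f\,\mathrm d\tau+\int_{3U/8}^\infty e^{-(s-\delta)\tau}e_0\,\mathrm d\tau+\int_{3U/8}^\infty e^{-s\tau}W\,\mathrm d\tau.$$

Each of the first two integrals has modulus at most $A/\sqrt{\operatorname{Re}s}$. In the third, rotate the path to the ray $3U/8+\bar s\,\mathbb R_+$. By (17), for large $U$ its modulus is at most

$$\frac{4m}{\sqrt U}\cdot\frac{e^{\delta U/2-3U\operatorname{Re}s/8}}{|s|-16m/U}\,A\le\frac{\sqrt U}4\,e^{-U\operatorname{Re}s/8}A\le A.$$

Let $\nu\ge0$ be the order of vanishing of $\hat\varphi$ at $0$. On the right side, $|\hat\varphi(s-\delta)|\ge c|s|^\nu$. Near $s=0$, this follows from $|s|/2\le|s-\delta|\le3|s|/2$. Elsewhere it follows by compactness, since $\delta\to0$ as $U\to\infty$. Equation (14) now gives

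$$\log|P(\lambda(\xi))|\le\log A+C\log(2+|y|)$$

on the right side. By evenness, the same bound holds on the left side.

On the horizontal sides, the first inequality of (15) gives

$$\log|P(\lambda(\xi))|\le\log A+Cm\log\Lambda\le\log A+CU.$$

The harmonic function $H=\cos(x/x_0)\cosh(y/x_0)$ is at least $c\log(2+|y|)$ on the vertical sides, and at least $cU^2$ on the horizontal sides. Thus $\log|P(\lambda(\xi))|\le\log A+CH$ throughout the rectangle. At $\xi_*$ the left side is $0$ and $H\le C$. Hence $A\ge c$.

**(iii)** Since $\eta\le C\sqrt d$, (20) gives $\gamma_d\le Ce^{-c/\sqrt d}$ for small $d$. Choose $c_1>0$ so that $\gamma_d\le1/U$ when $d=c_1/\log^2U$ and $U$ is large. Now set $d=\max\{\delta,\,c_1/\log^2U\}$. The assumptions give $m\le dU/64$ and $m\gamma_d\le1$. By (18) and **Lemma B2**, $A\ge c$ for every $P\in\mathcal P_m$. We conclude as in (ii). □

***Proof of Proposition 3***

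Put $u=\delta/\sqrt{k_2}$, $v=\delta k_1/k_2$, and $x=\delta^2/(\delta^2+\omega^2)$. Then

$$u^2\operatorname{Re}r(\delta+\mathrm i\omega)=u^2-(1-v)x+2x^2. \tag{25}$$

The minimum over $0\le x\le1$ is negative if $v+\sqrt8u<1$, and positive if $v+\sqrt8u>1$. Since $|r|$ is bounded above and away from zero on this line, $\theta_*$ has the same sign as this minimum.

Equations (8) can be written as

$$\frac{v^2}{u^2}+v=2+\kappa\sqrt{1+v+u^2},\qquad\delta^4(1+v+u^2)=\beta u^4.$$

If $v+\sqrt8u=1$, then $1+v+u^2=(\sqrt2-u)^2$, so $u$ solves (12). The left side of (12) minus the right side is convex on $(0,1/\sqrt8)$. It tends to $+\infty$ at $0$ and is negative at $1/\sqrt8$, so it has exactly one root. Thus $v+\sqrt8u=1$ forces $\delta=\delta_c$.

The quantity $v+\sqrt8u$ is continuous in $\delta$ and tends to $0$ as $\delta\to0$. It tends to $\infty$ as $\delta\to\infty$, because $k_2\le\sqrt\beta$. This proves the assertion about the sign of $\theta_*$.

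For (5), the error polynomial is $P(\lambda)=\prod_{j<m}(1-\theta_j\lambda)$, and

$$|1-\theta r|^2=1+\theta|r|^2\big(\theta-2\operatorname{Re}(1/r)\big).$$

In case (i), Plancherel's theorem shows that $1-\theta R$ has norm at most $1-c$ on $L^2(0,\infty)$. On $L^2(0,U)$, **Lemma A1** and $\|Z\|\le1/\delta$ give $\|R_T-R\|\le Ce^{-cU}$. Hence $1-\theta R_T$ is a contraction, uniformly for large $T$. Since $\|e_0^T\|_U\le C$, (i) follows.

In case (ii), there is a bounded interval of $\omega$ on which $|1-\theta r|\ge1+c$. In case (iii), there is one on which $\operatorname{Re}r\le-c$, and hence $|1-\theta_jr|\ge1+c\theta_j$. Restrict the integral (18), with $d=\delta$, to that interval. Since $\hat e_0(\mathrm i\omega)\ne0$ almost everywhere, we obtain the stated lower bounds for $A$. Equations (15) and (16) transfer them to the actual error. □

***Proof of Proposition 4***

By (25), $B$ is a nonempty interval. The gains of the iterates are constant in time and independent of the target. We may assume that no breakdown occurs and that the gains converge to the optimal ones.

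The corresponding coefficients $F_m,G_m,K_m,L_m$ solve the stationary form of the middle two lines of (4). This linear system is nonsingular at the optimal gains, because $\delta$ is not a root of $\chi$. Therefore

$$R_m(z):=1-\frac{F_m}{w_3}z+\frac{K_m}{w_3}z^2\longrightarrow R_\infty(z):=1+k_1z+k_2z^2$$

coefficientwise.

Put $z=1/(\delta+\mathrm i\omega)$. By the last line of (4), the offset of $a^m$ is a constant minus $V_2\operatorname{Im}(h_m(z)e^{-\mathrm i\omega t})$, where

$$h_0=0,\qquad h_{m+1}=(1-\theta_mR_m)h_m-\theta_m\beta z^2. \tag{26}$$

Each $h_m$ is a polynomial divisible by $z^2$. Convergence to the optimal offset requires $h_m(z)\to-\beta z^2/R_\infty(z)$.

Suppose first that $\sum\theta_m<\infty$. Then $h_m$ converges locally uniformly to an entire function $h$. The entire function $R_\infty h+\beta z^2$ is nonzero at the roots of $R_\infty$, so it has only countably many zeros. This proves the claim in this case.

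Suppose now that $\sum\theta_m=\infty$. For $0<\epsilon<k_2/2$, let $\mathcal D_\epsilon$ be the set of $z=x+\mathrm iy$ with $x>0$, $y<0$, and $\operatorname{Re}R_\infty(z)<-2\epsilon(1+|z|^2)$. The last condition reads

$$(k_2-2\epsilon)y^2>1+2\epsilon+k_1x+(k_2+2\epsilon)x^2.$$

Thus $\mathcal D_\epsilon$ is open, connected, and unbounded. Countably many such sets cover all points $1/(\delta+\mathrm i\omega)$ with $\omega\in B$.

Fix $\epsilon$ and set $\ell=\epsilon(1+|z|^2)$. For large $n$, we have $\operatorname{Re}R_j\le-\ell$ on $\mathcal D_\epsilon$ for all $j\ge n$. Put $\pi_m=\prod_{j=n}^{m-1}(1-\theta_jR_j)$. Then $|\pi_m|\ge\prod_{j=n}^{m-1}(1+\theta_j\ell)\to\infty$, and (26) gives

$$\frac{h_m}{\pi_m}\longrightarrow g_n:=h_n-\beta z^2\sum_{j\ge n}\frac{\theta_j}{\pi_{j+1}}.$$

The series converges uniformly on $\mathcal D_\epsilon$, and telescoping bounds its modulus by $1/\ell$. Hence $g_n$ is analytic and $|g_n-h_n|\le\beta/\epsilon$.

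Wherever $h_m(z)$ converges, $g_n(z)=0$. If this happened at uncountably many points of $\mathcal D_\epsilon$, then $g_n$ would vanish identically for every large $n$. The polynomial $h_n$ would be bounded on an unbounded set, hence constant, and hence zero. But $h_n=h_{n+1}=0$ contradicts (26). □
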